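\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hel}{hel}

\begin{document}

\title[Exact Estimation Rates and Boundary Decay]{Exact Estimation Rates and an $n^{-4/3}$ Barrier for Graphons With Fast Boundary Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean squared error of estimating the edge probabilities of an $n$-vertex graph sampled from a Robinson graphon. For a class of $\alpha$-H\"older graphons that vanish like a power $\alpha\in(0,1)$ at the boundary of their support, Janssen, Lin and Smith obtained the rate $n^{-2\alpha/(1+\alpha)+\epsilon}$. We determine how far this can be improved. First, the minimax rate on their class is $1/n$ for every $\alpha$. Second, under a bound on two derivatives away from the boundary and the diagonal, the optimal rate is $n^{-\min\{1+2\alpha,2\}/(1+\alpha)}$, with an extra factor $\log n$ at $\alpha=1/2$. This is polynomially faster than $1/n$, and it is optimal for each individual graphon, even if the graphon is known. One polynomial-time algorithm, given the constants of the class, attains both rates. Third, the best exponent in this family, $4/3$, is a barrier well beyond it. No Robinson graphon with a nonzero derivative on a set of positive measure, and without jumps of full height, can be estimated with risk $o(n^{-4/3})$. We construct such a graphon which, when known, can be estimated with risk $O(n^{-4/3})$.
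\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how much an unusually accurate ordering of the vertices of a random graph can help in estimating its edge probabilities. The question comes from \emph{seriation}, where objects are to be arranged along a line using the fact that nearby objects are more likely to be linked. If objects that are far enough apart are never linked, then the most distant neighbors of an object locate it very precisely. In such models the ordering can be recovered faster than the usual rate $n^{-1/2}$ \cite{JS22,JLS26}.

A \emph{graphon} is a symmetric measurable function $w:[0,1]^2\to[0,1]$. To sample a graph $G\sim w$ on $[n]$, draw i.i.d.\ uniform \emph{latent positions} $U_1,\dots,U_n\in[0,1]$. Given these, draw the adjacency entries $A_{ij}=A_{ji}$, $i<j$, as independent Bernoulli variables with means $\theta_{ij}=w(U_i,U_j)$. The graphon is \emph{Robinson} if, for every $t$, the function $w(\cdot,t)$ is nondecreasing on $[0,t]$ and nonincreasing on $[t,1]$.

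Only $G$ is observed. The \emph{risk} of an estimator $\hat\theta$ and the \emph{oracle risk} of $w$ are
\[
\mathcal R_n(\hat\theta,w)=\binom n2^{-1}\E\sum_{i<j}(\hat\theta_{ij}-\theta_{ij})^2,
\qquad R_n^*(w)=\inf_{\hat\theta}\mathcal R_n(\hat\theta,w).
\]
The estimators in the infimum may depend on $w$. Thus $R_n^*(w)$ is the price of not seeing the latent positions, and a lower bound on it applies to every model that contains $w$.

Janssen, Lin and Smith \cite{JLS26} introduced a nonparametric class of Robinson graphons modeled on
\begin{equation}\label{eq:family}
w(x,y)=\tfrac12(\rho-|x-y|)_+^\alpha,\qquad 0<\alpha<1,\quad 0<\rho<\tfrac12 .
\end{equation}
Starting from a coarse ordering, they order the vertices to precision $n^{-1/(1+\alpha)+\epsilon}$ and then estimate $\theta$ with mean squared error $O(n^{-2\alpha/(1+\alpha)+\epsilon})$. They describe this as essentially optimal, because it matches the minimax rate over all $\alpha$-H\"older graphons \cite{GLZ15}. We will see that their class is much easier than the H\"older ball.

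\subsection{Main Contributions}

Fix $0<\alpha<1$, $0<\rho<1/2$ and $M\ge4$. Let $\W_1=\W_1(\alpha,\rho,M)$ be the class in the estimation theorem of \cite{JLS26}, restated below in Assumptions \ref{as:decay} and \ref{as:holder}. Let $\W_2\subset\W_1$ be the subclass that also satisfies the second-order smoothness condition in Assumption \ref{as:smooth}. Both classes contain \eqref{eq:family}, and neither requires translation invariance.

We write $\tilde\theta$ for the output of Algorithm \ref{alg:est}. It uses only $G$ and $(\alpha,\rho,M)$, needs no initial ordering, and takes $O(n^3)$ arithmetic operations. In the first two theorems, $c,C>0$ depend only on $(\alpha,\rho,M)$, and $n$ is large in terms of these.

\subsection*{The Minimax Rate}
On the full class, the decay rate does not affect the exponent.

\begin{theorem}\label{thm:A}
We have
\[
\frac cn\le\inf_{\hat\theta}\sup_{w\in\W_1}\mathcal R_n(\hat\theta,w)\le\sup_{w\in\W_1}\mathcal R_n(\tilde\theta,w)\le\frac Cn .
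\]
\end{theorem}

\subsection*{Faster-Than-$1/n$ Estimation}
There are $n$ unknown positions and about $n^2$ observations, so one might expect $1/n$ to be the limit. However, the lower bound in Theorem \ref{thm:A} is caused only by roughness of $w$ inside its support. The positions cost much less. Set
\[
\psi_n=\begin{cases}
n^{-(1+2\alpha)/(1+\alpha)},&0<\alpha<1/2,\\
n^{-4/3}\log n,&\alpha=1/2,\\
n^{-2/(1+\alpha)},&1/2<\alpha<1.
\end{cases}
\]

\begin{theorem}\label{thm:B}
Every $w\in\W_1$ satisfies $R_n^*(w)\ge c\psi_n$. Every $w\in\W_2$ satisfies $\mathcal R_n(\tilde\theta,w)\le C\psi_n$.
\end{theorem}

So at each $w\in\W_2$, the estimator $\tilde\theta$ is within a constant factor of the best estimator that knows $w$. No further smoothness or parametric assumption can improve the rate. Note also that the exponent is not monotone in $\alpha$. A steeper boundary makes a vertex easier to locate, but makes each location error more expensive.

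\subsection*{The Barrier}
The exponent in $\psi_n$ peaks at $4/3$. Could some other boundary profile, or a quite different Robinson graphon, do better? Some nondegeneracy is needed here, since constant graphons and $\{0,1\}$-valued graphons have oracle risk zero.

Call a Robinson graphon \emph{nonsingular} if its partial derivative $\partial_1w$, which exists almost everywhere by monotonicity, is nonzero on a set of positive measure. Say that $w$ has \emph{no full jumps} if there is $c_w>0$ such that $|w(x,t)-w(x',t)|\le1-c_w$ whenever $|x-x'|\le c_w$. The second condition holds if $w$ is continuous or if $\sup w<1$.

\begin{theorem}\label{thm:C}
Every nonsingular Robinson graphon $w$ with no full jumps satisfies
\[
\limsup_{n\to\infty}\,n^{4/3}R_n^*(w)>0 .
\]
There is a nonsingular Robinson graphon $w_\star$ with no full jumps for which $R_n^*(w_\star)=O(n^{-4/3})$.
\end{theorem}

The lower bound assumes nothing about the support or the decay of $w$. The graphon $w_\star$ is discontinuous. It has the square-root decay of \eqref{eq:family} with $\alpha=1/2$, but with distance measured in the dyadic ultrametric.

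\subsection{Related Work}

The closest work is \cite{JLS26}, which builds on \cite{JS22}. From these papers we take the model, the idea of refining an ordering on growing vertex sets by looking at extreme neighbors, and the three-way sample split. The ordering theorem of \cite{JLS26} loses a factor $n^\epsilon$ and assumes a coarse ordering, so we prove the version that we need. The scale $n^{-1/(1+\alpha)}$ is the classical rate for locating a power-type singularity of a density \cite{IH81}. For bi-Lipschitz models, the optimal maximum ordering error is instead $\sqrt{\log n/n}$ \cite{GIV23,IGV24}.

Gao, Lu and Zhou \cite{GLZ15} showed that the minimax risk over an $\alpha$-H\"older ball, and over all distributions of the positions, has order $n^{-2\alpha/(1+\alpha)}+(\log n)/n$. They call the second term the clustering rate. See \cite{KTV17} for sparse graphs, and \cite{DNS26} for a recent relaxation with the same rates. Order structure has been used before to reach rates near $1/n$. Sorting and smoothing gives $(\log n)/n$ for Lipschitz graphons with bi-Lipschitz degree function \cite{CA14}, and the minimax rate for permuted bivariate isotonic matrices is $1/n$ up to logarithms \cite{MPW20}. We are not aware of a published rate polynomially below $1/n$ for a nonparametric class of continuous graphons, or of an analogue of Theorem \ref{thm:C}.

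Several of our tools are borrowed. The regression step is Donoho's dyadic CART \cite{Don97}, in the piecewise polynomial form of \cite{CG21}, analyzed by the model selection argument of \cite{BM01}. The initial ordering combines the row distance of \cite{ZLZ17} with the local bisection idea of \cite{IGV24}. The lower bounds start from the methods of Le Cam and Assouad \cite{Tsy09}.

\subsection{Guide to Paper}
Section \ref{sec:not} contains notation and assumptions. Section \ref{sec:low} proves Theorem \ref{thm:C} and the lower bounds in Theorems \ref{thm:A} and \ref{thm:B}. Section \ref{sec:ord} gives the ordering algorithm, whose initialization is deferred to Appendix \ref{app:coarse}. Section \ref{sec:est} uses it to prove the remaining upper bounds.

\section{Notation}\label{sec:not}

\subsection{General Notation}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\rho,M)$ and may change between lines, and $n$ is sufficiently large. We write $f\asymp g$ for $cg\le f\le Cg$. The \emph{row} of $w$ at $u$ is $w_u=w(u,\cdot)\in L^2[0,1]$, and the \emph{reflection} of $w$ is $\bar w(x,y)=w(1-x,1-y)$. Put
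\[
d_n=n^{-1/(1+\alpha)},\qquad \omega(s)=\int_0^1\min\{s^\alpha,sz^{\alpha-1}\}^2\,dz .
\]
The function $\omega$ is increasing and $\omega(2s)\le4\omega(s)$. For $s\le1$ we have $\omega(s)=s^{1+2\alpha}+s^2\int_s^1z^{2\alpha-2}dz$, so $\omega(d_n)\asymp\psi_n$.

We use two elementary facts. For $z,d>0$,
\begin{equation}\label{eq:inc}
\alpha z^\alpha\min\{1,d/z\}\le z^\alpha-(z-d)_+^\alpha\le z^\alpha\min\{1,d/z\}.
\end{equation}
If $f:[0,1]\to\mathbb R$ is unimodal with values in an interval of length $\tau$, then its total variation is at most $2\tau$, and so
\begin{equation}\label{eq:bv}
\int_{\mathbb R}\operatorname{osc}\big(f,[u,u+d]\cap[0,1]\big)\,du\le2\tau d .
\end{equation}
Here $\operatorname{osc}$ is the supremum minus the infimum, and is zero on the empty set.

\subsection{Main Assumptions}

For a Robinson graphon $w$, let $r(x)=\sup\{y:w(x,y)>0\}$ and $\ell(x)=\inf\{y:w(x,y)>0\}$.

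\begin{assumption}[Decay Rate]\label{as:decay}
For $x\in[0,1-\rho]$ we have $r(x)\ge x+\rho$. For such $x$, for $t\in[x,r(x)]$ with $z=r(x)-t$, and for $0<d\le x$,
\begin{gather}
M^{-1}z^\alpha\le w(x,t)\le Mz^\alpha,\label{eq:A1}\\
M^{-1}\big(z^\alpha-(z-d)_+^\alpha\big)\le w(x,t)-w(x-d,t)\le M\big(z^\alpha-(z-d)_+^\alpha\big).\label{eq:A2}
\end{gather}
The same statements hold for $\bar w$.
\end{assumption}

\begin{assumption}[H\"older Continuity]\label{as:holder}
For all $x,x',t$, we have $|w(x,t)-w(x',t)|\le M|x-x'|^\alpha$.
\end{assumption}

These are Assumptions 2.3 and 4.3 of \cite{JLS26} with a common constant, and they define $\W_1$. The remaining Assumption 2.4 of that paper, that $r+\ell$ increases at least linearly, follows from Lemma \ref{lem:basic}.

Let $\Sigma\subset[0,1]^2$ be the union of the diagonal, the curve $\{(x,r(x)):x\le1-\rho\}$ and the curve $\{(x,\ell(x)):x\ge\rho\}$. The class $\W_2$ consists of those $w\in\W_1$ that also satisfy the following.

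\begin{assumption}[Interior Smoothness]\label{as:smooth}
The graphon is twice continuously differentiable off $\Sigma$, and there $\|\nabla^jw\|\le M\dist(\cdot,\Sigma)^{\alpha-j}$ for $j=1,2$.
\end{assumption}

Both classes are closed under reflection. Set $L=M^2/\rho$, $\kappa=(1/2-\rho)/(4L)$ and $I_0=[1-\kappa/4,1-\kappa/8]$.

\begin{lemma}\label{lem:basic}
Let $w\in\W_1$.
\begin{enumerate}
\item The functions $r,\ell$ are nondecreasing and $L$-Lipschitz, and $r$ maps $[0,1-\rho]$ bijectively onto $[\rho,1]$ with inverse $\ell$.
\item We have $r(1/2)\le1-4\kappa$, and $w\ge c$ on $[1-\rho,1]\times I_0$.
\item For all $u$ and $s$, the set $\{t:\dist((u,t),\Sigma)\le s\}$ has measure at most $Cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Robinson property and \eqref{eq:A1} show that $r$ is nondecreasing and equals $1$ on $[1-\rho,1]$. Let $x'<x\le1-\rho$ with $r(x')<r(x)$, and put $z=\min\{r(x)-r(x'),\rho\}$. Then $w(x',r(x)-z)=0$, so \eqref{eq:inc}, \eqref{eq:A1} and \eqref{eq:A2} give $M^{-1}z^\alpha\le Mz^{\alpha-1}(x-x')$. Hence $r(x)-r(x')\le z/\rho\le L(x-x')$. Reflection gives the corresponding facts for $\ell$.

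For $x\le1-\rho$, we have $\ell(t)\le x$ when $x<t<r(x)$, so $\ell(r(x))\le x$ by continuity. Also $w(x,r(x))=0$ forces $\ell(r(x))\ge x$. By reflection, $r(\ell(y))=y$ for $y\ge\rho$. This proves (1).

By (1), $1-r(1/2)\ge(1/2-\rho)/L=4\kappa$. For $u\ge1-\rho$ and $t\in I_0$, unimodality gives $w(u,t)\ge\min\{w(1-\rho,t),w(1,t)\}\ge c$. Finally, each $t$ in (3) is within $(L+1)s$ of $u$, $r(u)$ or $\ell(u)$.
\end{proof}

\section{Lower Bounds and an Extremal Graphon}\label{sec:low}

\subsection{Moving One Vertex}

Let $\hel(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, and note that $\hel(p,q)\le2|p-q|$. For $0\le u\le1-d$, define
\[
D_d(u)=\|w_{u+d}-w_u\|_2^2,\qquad \Gamma_d(u)=\int_0^1\hel\big(w(u,t),w(u+d,t)\big)\,dt .
\]
Moving a vertex from $u$ to $u+d$ costs $D_d(u)$, and it is hard to detect if $\Gamma_d(u)\le1/n$.

\begin{lemma}\label{lem:two}
Let $w$ be any graphon and $n\ge3$. If $|w(u+d,t)-w(u,t)|\le1-c_0$ for all $u,t$, then
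\[
R_n^*(w)\ge\frac{c_0}{32}\int_0^{1-d}D_d(u)\,\one\{\Gamma_d(u)\le1/n\}\,du .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to bound the error of $\hat\theta_{12}$. Reveal $U_2,\dots,U_n$ to the estimator, and let $e(u,t)$ be its mean squared error given $(U_1,U_2)=(u,t)$. Let $P,Q$ be the laws of the data given $(u,t)$ and $(u+d,t)$. Then
\[
e(u,t)+e(u+d,t)\ge\tfrac12\big(w(u+d,t)-w(u,t)\big)^2\int\min(dP,dQ).
\]
Under both laws, $A_{12}$ is independent of the remaining data, and its two laws have overlap at least $c_0$. The two laws of the remaining data have Hellinger affinity $(1-\Gamma_d(u)/2)^{n-2}$. Indeed, the pairs $(U_j,A_{1j})$, $j\ge3$, are i.i.d., and the other edges have the same conditional law in both cases.

The overlap of two laws is at least half their squared affinity \cite[Lemma 2.3]{Tsy09}. So $\int\min(dP,dQ)\ge c_0/8$ when $\Gamma_d(u)\le1/n$. Integrate over $u$ and $t$.
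\end{proof}

\subsection{The Barrier}

We start with a heuristic. Suppose that a vertex is located to within $d$ by using edge probabilities that change by a constant factor at height $\tau$. Monotonicity allows this on a set of columns of measure about $d$, so we need $n\tau d\ge1$. These columns then contribute $\tau^2d\ge\tau/n$ to the risk. The nonsingular part contributes $d^2\ge(n\tau)^{-2}$. The larger of the two is at least $n^{-4/3}$.

A general graphon may use different values of $\tau$ and $d$ at different positions. The proof therefore fixes one shift and uses all sample sizes at once. It gives a more general statement.

\begin{theorem}\label{thm:barrier}
Let $w$ be a Robinson graphon with no full jumps, and let $\beta\in[1,2]$. Suppose that for some $a>0$, the set $\{u:D_d(u)\ge ad^\beta\}$ has measure at least $a$ for arbitrarily small values of $d>0$. Then
\[
\limsup_{n\to\infty}\,n^{2\beta/(1+\beta)}R_n^*(w)>0 .
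\]
If $w$ is nonsingular, the hypothesis holds with $\beta=2$.
\end{theorem}

\begin{proof}
In this proof $C$ depends only on $c_w$. For $\tau>0$ and $p\le q$, splitting $\sqrt q-\sqrt p$ at height $\tau$ gives
\[
(\sqrt q-\sqrt p)^2\le2\big(\min\{q,\tau\}-\min\{p,\tau\}\big)+\frac{(q-p)^2}{2\tau}.
\]
Apply this also to $1-q\le1-p$. With the nondecreasing function $g(p)=\min\{p,\tau\}-\min\{1-p,\tau\}$, we get $\hel(p,q)\le2|g(q)-g(p)|+(q-p)^2/\tau$. Each function $g(w(\cdot,t))$ is unimodal with values in $[-\tau,\tau]$. By \eqref{eq:bv}, there is therefore a function $b_\tau\ge0$ with
\begin{equation}\label{eq:trunc}
\Gamma_d(u)\le b_\tau(u)+\frac{D_d(u)}\tau,\qquad\int b_\tau(u)\,du\le8\tau d .
\end{equation}

Put $\nu=2\beta/(1+\beta)$, and suppose that $R_n^*(w)\le\varepsilon n^{-\nu}$ for all $n\ge n_0\ge3$. For $d\le c_w$ and $0<s\le1/n_0$, Lemma \ref{lem:two} with $n=\lfloor1/s\rfloor$ gives
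\begin{equation}\label{eq:alln}
\int D_d(u)\,\one\{\Gamma_d(u)\le s\}\,du\le C\varepsilon s^\nu .
\end{equation}
Take a small $d$ as in the hypothesis, and set $s_j=2^jd^{(1+\beta)/2}$. We split $\{D_d\ge ad^\beta\}$ according to the value of $\Gamma_d$.

\begin{enumerate}
\item Since $s_0^\nu=d^\beta$, the part where $\Gamma_d\le s_0$ has measure at most $C\varepsilon/a$, by \eqref{eq:alln}.
\item Let $j\ge1$ with $s_j\le1/n_0$. Where $s_j/2<\Gamma_d\le s_j$, inequality \eqref{eq:trunc} forces $b_\tau>s_j/4$ or $D_d>\tau s_j/4$. By Markov's inequality and \eqref{eq:alln}, this set has measure at most
\[
\frac{32\tau d}{s_j}+\frac{C\varepsilon s_j^{\nu-1}}\tau .
\]
With $\tau=(\varepsilon s_j^\nu/d)^{1/2}$, this is $C(\varepsilon ds_j^{\nu-2})^{1/2}=C\sqrt\varepsilon\,2^{-j/(1+\beta)}$.
\item On what remains, $\Gamma_d>1/(2n_0)$. By \eqref{eq:bv} we have $\int\Gamma_d\le4d$, so this part has measure at most $8n_0d$.
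\end{enumerate}
Summing over $j$ and letting $d\to0$ gives $a\le C\varepsilon/a+C\sqrt\varepsilon$. So $\varepsilon$ cannot be arbitrarily small, which proves the first claim.

If $w$ is nonsingular, choose $a>0$ so that $\int(\partial_1w(u,t))^2dt>a$ on a set of $u$ of measure greater than $a$. By Fatou's lemma, $\liminf_j j^2D_{1/j}(u)>a$ for almost every $u$ in this set. A second use of Fatou's lemma shows that $\{D_{1/j}\ge aj^{-2}\}$ has measure at least $a$ for all large $j$.
\end{proof}

\subsection{A Graphon That Attains the Barrier}

A \emph{level-$j$ cell} is an interval $[i2^{-j},(i+1)2^{-j})\subset[0,1)$ with $i$ an integer. For $s<t$, let $\mathsf d(s,t)$ be the length of the smallest cell containing both. Define the symmetric function $w_\star$ by setting, for $x\le y$,
\[
w_\star(x,y)=\begin{cases}
\frac78-\frac14(y-x),&y<\frac12,\\
\frac14,&x\ge\frac12,\\
\frac14\sqrt{\mathsf d(y-\frac12,x)},&x<\frac12\le y<x+\frac12,\\
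0,&\text{otherwise}.
\end{cases}
\]
Since $\mathsf d(s,t)$ increases with the interval $[s,t]$, this graphon is Robinson. It is nonsingular because of the first line, and it has no full jumps because $w_\star\le7/8$. The next result therefore completes the proof of Theorem \ref{thm:C}.

\begin{theorem}\label{thm:star}
We have $R_n^*(w_\star)=O(n^{-4/3})$.
\end{theorem}

\begin{proof}
We recover the binary digits of the positions one at a time. Constants in this proof are absolute.

For a cell $I$ of level $j\ge1$, let its \emph{partner} $I^*$ be the cell $I\pm1/2$. Call the half of a cell that is closer to $1/2$ its \emph{inner} half, and the other its \emph{outer} half. The definition of $w_\star$ gives two facts.
\begin{itemize}
\item If $u$ is in the inner half of $I$, then $w_\star(u,\cdot)=\frac142^{-j/2}$ on the inner half of $I^*$.
\item If $u$ is in the outer half of $I$, then $w_\star(u,\cdot)\le\frac142^{-(j+1)/2}$ on the inner half of $I^*$, and $w_\star(u,\cdot)=0$ on the outer half of $I^*$.
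\end{itemize}

\emph{The estimator.} We describe $\hat\theta_{12}$; other pairs are treated in the same way. Let $K$ be a large constant and $J$ the largest integer with $K2^{3J/2}\le n$. Choose disjoint sets $V_0,\dots,V_J\subset[n]\setminus\{1,2\}$ with $|V_0|=\lfloor n/10\rfloor$ and $|V_j|=\lfloor n2^{j-J}/10\rfloor$ for $j\ge1$. For $j\ge1$ put
\[
\lambda_j=|V_j|2^{-3j/2}\ge K2^{(J-j)/2}/20 .
\]
Step $0$ assigns a vertex to $[0,1/2)$ if it has more than $5|V_0|/16$ neighbors in $V_0$, and to $[1/2,1)$ otherwise. In step $j\ge1$, a vertex currently assigned to the level-$j$ cell $I$ counts its neighbors in $V_j$ that are assigned to $I^*$. It moves to the inner half of $I$ if the count exceeds $\lambda_j/10$, and to the outer half otherwise.

Vertices of $V_j$ undergo steps $0,\dots,j-1$, and vertices $1,2$ undergo steps $0,\dots,J$. Let $\hat\theta_{12}$ be the value of $w_\star$ at the midpoints of the two final cells.

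\emph{Error probabilities.} Say that a vertex \emph{errs at step $j$} if its first wrong decision occurs there. Let $\epsilon_j=\exp(-c_1K2^{(J-j)/2})$, where $c_1$ does not depend on $K$. We show by induction that, outside an event of probability $O((j+1)n^{-3})$, the positions and edges within $V_0\cup\dots\cup V_j$ have the following property: a new vertex at any position $u$ errs at step $l$ with conditional probability at most $\epsilon_l$, for every $l\le j$.

The degree function of $w_\star$ is at least $3/8$ on $[0,1/2)$ and at most $1/4$ on $[1/2,1)$. If at least $49\%$ of $V_0$ lies in $[0,1/2)$, step $0$ thus fails with probability at most $e^{-cn}\le\epsilon_0$.

Now let $j\ge1$, and condition on the data within $V_0\cup\dots\cup V_{j-1}$. The vertices of $V_j$, with their assignments, are then i.i.d. Fix a level-$j$ cell $I$. For $v\in V_j$, let $Y_v=2^{-l/2}$ if $v$ errs at step $l<j$ and its true level-$l$ cell contains $I^*$. Let $Y_v=0$ otherwise. For all $u\in I$,
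\[
w_\star(u,U_v)\,\big|\one\{v\text{ is assigned to }I^*\}-\one\{U_v\in I^*\}\big|\le Y_v .
\]
Indeed, if the indicators differ, then $v$ errs at some step $l$ and its level-$l$ cell contains $I^*$. When $l\ge1$, the point $u$ lies in the partner of that cell, so $w_\star(u,U_v)\le2^{-l/2}$. When $l=0$ this bound is trivial. For $K$ large,
\[
\E Y_v\le\sum_{l<j}2^{-3l/2}\epsilon_l\le2^{-3j/2}\sum_{i\ge1}2^{3i/2}e^{-c_1K2^{i/2}}\le\frac{2^{-3j/2}}{1000}.
\]
With probability $1-O(n^{-3})$, no vertex of $V_j$ errs at a step $l$ with $2^{(J-l)/2}>\log^2n$. The other values of $Y_v$ are $O(n^{-1/3}\log^2n)$. Chernoff's inequality, applied to these truncated variables, then gives $\sum_vY_v\le\lambda_j/200$ for all $I$ with probability $1-O(n^{-3})$. With the same probability, every level-$(j+1)$ cell contains $(1\pm0.01)|V_j|2^{-j-1}$ positions from $V_j$, because $|V_j|2^{-j}\ge cn^{1/3}$.

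On these events, the two facts above show that the mean count of a new vertex at $u\in I$ is at least $(0.99/8-0.005)\lambda_j>0.11\lambda_j$ if $u$ is in the inner half. It is at most $(1.01/(8\sqrt2)+0.005)\lambda_j<0.095\lambda_j$ if $u$ is in the outer half. The count is a sum of independent Bernoulli variables, so the decision is wrong with probability at most $e^{-c\lambda_j}$, with $c$ independent of $K$. Taking $c_1=c/20$ closes the induction.

\emph{The risk.} On a product $I\times I'$ of level-$l$ cells with $l\ge1$, the oscillation of $w_\star$ is at most $2^{-l}$ unless $I'=I^*$. These exceptional squares have total area $2^{-l}$, and the oscillation on each is at most $2^{-l/2}$. So the squared oscillation on the level-$l$ square containing $(U_1,U_2)$ has mean at most $2\cdot4^{-l}$. This also holds for $l=0$.

Given $U_1,U_2$, the earlier error of the two vertices occurs at step $l$ with probability at most $2\epsilon_l$. In that case the level-$l$ square is still correct. Hence
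\[
\E(\hat\theta_{12}-\theta_{12})^2\le4\sum_{l=0}^J\epsilon_l4^{-l}+2\cdot4^{-J-1}+O(n^{-2})=O(4^{-J})=O(n^{-4/3}).\qedhere
\]
\end{proof}

\subsection{Lower Bounds Under Boundary Decay}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:B}]
Let $d$ be small and $u,u+d\in[\rho,1-\rho]$. Write $\Delta(t)=|w(u+d,t)-w(u,t)|$. This vanishes for $t>r(u+d)$. For $t\in[u+d,r(u+d)]$ and $z=r(u+d)-t$, we have $\Delta(t)\asymp z^\alpha\min\{1,d/z\}$ by \eqref{eq:inc} and \eqref{eq:A2}. Therefore
\begin{equation}\label{eq:Dlow}
D_d(u)\ge c\int_0^\rho z^{2\alpha}\min\{1,d/z\}^2dz\ge c\,\omega(d).
\end{equation}

On the same range of $t$,
\[
\hel\big(w(u,t),w(u+d,t)\big)\le\frac{\Delta(t)^2}{w(u+d,t)}+\frac{\Delta(t)^2}{1-w(u,t)} .
\]
The first term integrates to at most $C\int_0^1z^\alpha\min\{1,d/z\}^2dz\le Cd^{1+\alpha}$. For the second, \eqref{eq:A2} for $\bar w$ gives $1-w(u,t)\ge w(u,u)-w(t,u)\ge c(t-u)$. Where $z\le\rho/2$ we have $t-u\ge\rho/2$, so the second term is at most $C$ times the first. Where $z>\rho/2$ we have $\Delta\le Cd$, which contributes at most $Cd^2\log(1/d)$.

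The range $t\le u$ is handled by reflection. The range $[u,u+d]$ contributes at most $2Md^{1+\alpha}$ by Assumption \ref{as:holder}. Thus $\Gamma_d(u)\le Cd^{1+\alpha}$, which is at most $1/n$ for $d=cd_n$. Lemma \ref{lem:two} applies with $c_0=1/2$ and gives $R_n^*(w)\ge c\,\omega(cd_n)\ge c\psi_n$.
\end{proof}

\begin{remark}
For $\alpha<1/2$, inequality \eqref{eq:Dlow} shows that graphons in $\W_2$ satisfy the hypothesis of Theorem \ref{thm:barrier} with $\beta=1+2\alpha$. For this value, $\psi_n=n^{-2\beta/(1+\beta)}$. By Theorems \ref{thm:B} and \ref{thm:star}, the rate in Theorem \ref{thm:barrier} is therefore sharp for every $\beta\in(1,2]$.
\end{remark}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:A}]
Let $w_0$ be the graphon \eqref{eq:family}. Divide $R=[0,\rho/6]\times[\rho/2,2\rho/3]$ into $\lceil\sqrt n\rceil^2$ equal squares $Q$, and let $\phi_Q=\frac\alpha4\dist(\cdot,\mathbb R^2\setminus Q)$. For bits $\sigma_Q\in\{0,1\}$, let $w_\sigma=w_0+\sum_Q\sigma_Q\phi_Q$ above the diagonal, extended by symmetry.

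On $R$, both partial derivatives of $w_0$ have absolute value at least $\alpha/2$, while the perturbation is $\alpha/4$-Lipschitz. So along any horizontal or vertical segment on one side of the diagonal, the increment of $w_\sigma$ is between $1/2$ and $3/2$ times that of $w_0$. It follows that $w_\sigma$ is Robinson, has the same support as $w_0$, and satisfies Assumptions \ref{as:decay} and \ref{as:holder} with $M=4$. Also $c\le w_\sigma\le3/4$ on $R$.

Take $\sigma$ uniformly random, reveal all positions, and set $Z_Q=\sum_{i\ne j}\phi_Q(U_i,U_j)^2$. Changing only $\sigma_Q$ changes the law of $G$ by at most $CZ_Q$ in Kullback--Leibler divergence. The two laws thus have overlap at least $e^{-CZ_Q}/2$ \cite[Lemma 2.6]{Tsy09}. As in Lemma \ref{lem:two}, the expected total squared error on the pairs with $(U_i,U_j)\in Q$ is at least $Z_Qe^{-CZ_Q}/8$.

With probability at least $1/2$, both sides of $Q$ and their middle halves contain $\asymp\sqrt n$ positions, and then $Z_Q\asymp1$. So each of the at least $n$ squares contributes at least $c$. Divide by $\binom n2$.
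\end{proof}

\section{Ordering Algorithm}\label{sec:ord}

Throughout this section $w\in\W_1$. We need an ordering whose typical error is $O(d_n)$, with no logarithmic loss.

\subsection{Main Ordering Algorithm}

The idea is to locate a new vertex by its $k$-th highest neighbor in an already ordered set, where $k$ is a large constant. If that set has $m$ vertices, this neighbor lies about $\delta=(k/m)^{1/(1+\alpha)}$ from the boundary of the support, and it fluctuates by only $k^{-1/2}\delta$. We will show that errors of size $k^{-1/4}\delta$ in the old ordering do not spoil this. Each round then gains a constant factor, which lets us double $m$.

Let $S$ be an ordered set of $m$ vertices, with ranks $1,\dots,m$. For $i\notin S$, let $a_i$ and $b_i$ be the ranks of the $k$-th lowest and $k$-th highest neighbors of $i$ in $S$. If $i$ has fewer than $k$ neighbors in $S$, put $b_i=0$. Call $i$ \emph{high} if $b_i>(1-\kappa)m$. The \emph{score} of $i$ against $S$ is
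\[
T_i=\begin{cases}m+a_i+E_i,&i\text{ is high},\\ b_i+E_i,&\text{otherwise},\end{cases}
\]
where the $E_i$ are independent uniform variables on $(0,1)$ that break ties. Set
\[
\gamma=\frac{\alpha^2}{31},\qquad p=\frac{16}{\alpha\gamma}.
\]
The constant $k=k(\alpha,\rho,M)$ is fixed in Lemma \ref{lem:step}.

\begin{algorithm}[h]
\caption{Ordering by Doubling}\label{alg:ord}
\begin{algorithmic}[1]
\Statex \textbf{input:} The graph induced on a set $V'$ of at least $\lfloor n/3\rfloor$ vertices.
\Statex \textbf{output:} An ordered set $S\subset V'$ with $|S|>n/20$.
\State Let $m_t=2^t\lceil n^\gamma\rceil$, and let $t_*$ be the last index with $m_t\le n/10$.
\State Fix disjoint sets $V_0,S_1,\dots,S_{t_*}\subset V'$ and a set $S_0\subset V_0$, with $|V_0|=\lfloor n/10\rfloor$ and $|S_t|=m_t$.
\State Order $S_0$ by the estimates of Lemma \ref{lem:coarse}, computed from the graph on $V_0$.
\State For $t=1,\dots,t_*$, order $S_t$ by its scores against $S_{t-1}$.
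\State Return $S=S_{t_*}$.
\end{algorithmic}
\end{algorithm}

\subsection{One-Step Analysis}

Write $\delta=(k/m)^{1/(1+\alpha)}$ and $\eta=\eta(m)=k^{-1/4}\delta$. The following property will be passed from round to round.

\begin{defn}\label{def:acc}
An ordered set $S$ of size $m$ is \emph{accurate} if:
\begin{enumerate}
\item every interval $I\subset[0,1]$ with $|I|\ge\eta$ contains between $m|I|/2$ and $2m|I|$ of the positions of $S$, and
\item for every $y\in[0,1]$ there is a final segment $H_y$ of the ordering such that
\[
\sum_{j\in H_y\triangle\{j\in S:\,U_j>y\}}|U_j-y|\le m\eta^2 .
\]
\end{enumerate}
The vertices in this sum are said to be \emph{misplaced at $y$}.
\end{defn}

In this subsection we fix an accurate set $S$ together with its positions. The constants $c,C$ do not depend on $k$. We take $k$ large, and then $m$ large in terms of $k$. Note that
\[
m\eta^2=\sqrt k\,\delta^{1-\alpha}\to0\qquad(m\to\infty),
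\]
so every vertex misplaced at $y$ lies within $o(1)$ of $y$. For $F\subset S$, let $N_u(F)$ be the number of neighbors in $F$ of a new vertex at position $u$. It is a sum of independent Bernoulli variables, with mean $\mu_u(F)=\sum_{j\in F}w(u,U_j)$.

\begin{lemma}\label{lem:thr}
For every $v\in[0,1-\rho]$ there is a final segment $F$ of $S$ such that, for all $u\in[0,1-\rho]$ with $s=|u-v|>0$,
\[
\P\big[\one\{N_u(F)\ge k\}\ne\one\{u>v\}\big]\le\Big(\frac{C\delta}{\sqrt k\,s}\Big)^p .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:mass}
\mu_x(H_y)\ge c\,mt^{1+\alpha}\qquad\text{if }x\le1-\rho,\quad6\eta\le t\le\rho,\quad0\le y\le r(x)-t .
\end{equation}
The interval $[r(x)-2t/3,r(x)-t/3]$ contains at least $mt/6$ positions. At most $3m\eta^2/t\le mt/12$ of them are misplaced at $y$. Each of the others lies in $H_y$ and contributes at least $M^{-1}(t/3)^\alpha$, which gives \eqref{eq:mass}.

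Choose a constant $C_1\ge6$ so that \eqref{eq:mass} gives $\mu_v(H_{y_1})\ge k$ for $y_1=r(v)-C_1\delta$. Let $F$ be the shortest final segment with $\mu_v(F)\ge k$. Then $F\subset H_{y_1}$ and $\mu_v(F)\le k+1$. All positions in $F$ and in $H_{r(v)}$ exceed $r(v)-o(1)\ge v+\rho/2$.

Put $z_j=r(v)-U_j$. Only vertices misplaced at $r(v)$ contribute to $\mu_v(H_{r(v)})$. Splitting them at $z_j=\eta$ gives
\[
\mu_v(H_{r(v)})\le M\big(2m\eta\cdot\eta^\alpha+m\eta^2\cdot\eta^{\alpha-1}\big)=3Mk^{1-(1+\alpha)/4}<k .
\]
Hence $H_{r(v)}\subset F$. Next let $t\ge2C_1\delta$. A vertex $j\in F$ with $z_j\ge t$ is misplaced at $y_1$, and $y_1-U_j\ge z_j/2$. So
\begin{equation}\label{eq:far}
\sum_{j\in F:\,z_j\ge t}z_j^\alpha\le2m\eta^2t^{\alpha-1}=2\sqrt k\,(\delta/t)^{1-\alpha}.
\end{equation}
In particular, $F^\circ=\{j\in F:0<z_j<2C_1\delta\}$ has $\mu_v(F^\circ)\ge k-2M\sqrt k\ge k/2$.

Let $C_2\ge2C_1L$ be a large constant. There are three cases.

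\emph{Case 1: $u<v$ and $s\ge C_2\delta$.} Here $r(u)\le r(v)-s/L$, so only vertices with $z_j\ge s/L$ contribute to $\mu_u(F)$. Each contributes at most $w(v,U_j)\le Mz_j^\alpha$. By \eqref{eq:far},
\[
\P[N_u(F)\ge k]\le\Big(\frac{e\mu_u(F)}k\Big)^k\le\big(Ck^{-1/2}(\delta/s)^{1-\alpha}\big)^k .
\]
This is at most $(\delta/(\sqrt k\,s))^p$ once $C\le k^{1/4}$, $k\ge2p$ and $k(1-\alpha)\ge p$.

\emph{Case 2: $u>v$ and $s\ge C_2\delta$.} Apply \eqref{eq:mass} with $x=u$, $y=r(v)$ and $t=s/L$. For $C_2$ large it gives $\mu_u(F)\ge ck(s/\delta)^{1+\alpha}\ge2ks/\delta$. By Chernoff's inequality, $\P[N_u(F)<k]\le\exp(-ks/(4\delta))$, which suffices.

\emph{Case 3: $s<C_2\delta$.} We may assume $s\ge\delta/\sqrt k$, as the claim is otherwise trivial. All of $F$ lies to the right of $u$ and $v$, so each difference $w(u,U_j)-w(v,U_j)$, $j\in F$, is zero or has the sign of $u-v$. For $j\in F^\circ$, the number $r(\max\{u,v\})-U_j$ lies in $[z_j,C\delta]$. So \eqref{eq:inc}, \eqref{eq:A1} and \eqref{eq:A2} give
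\[
|w(u,U_j)-w(v,U_j)|\ge cz_j^\alpha s/\delta\ge c\,w(v,U_j)\,s/\delta .
\]
Thus $\mu_u(F)-\mu_v(F)$ has the sign of $u-v$ and size at least $cks/\delta\ge c\sqrt k\ge2$. Since $k\le\mu_v(F)\le k+1$, Chernoff's inequality bounds the probability by $\exp(-cks^2/\delta^2)$, which again suffices.
\end{proof}

Now give a new vertex a uniform position $U$. Its score $T$ has a continuous distribution function $\Phi$, so $X=\Phi(T)$ is uniform on $[0,1]$. The variable $X$ is used only in the analysis. Sorting by $T$ is almost surely the same as sorting by $X$.

\begin{lemma}\label{lem:step}
If $k$ is a large enough constant and $m$ is large, then for all $u\in[0,1]$ and $s>0$,
\[
\P\big[\,|X-u|\ge s\mid U=u\,\big]\le\Big(\frac{\eta(m)}{10s}\Big)^p .
\]
\end{lemma}

\begin{proof}
Let $S^+$ be the set of vertices of rank above $(1-\kappa)m$. Comparing sizes by Definition \ref{def:acc} gives $H_{1-\kappa/3}\subset S^+\subset H_{1-3\kappa}$. So $S^+$ contains every vertex with position in $I_0$, and none with position at most $1-4\kappa$. By Lemma \ref{lem:basic}(2), a new vertex at $u\le1/2$ is never high, and one at $u\ge1-\rho$ is high with probability at least $1-e^{-cm}$.

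Take two new vertices at $u<u'$, with scores $T,T'$ and ranks $a,b,a',b'$. We claim that
\begin{equation}\label{eq:inv}
\P[T\ge T']\le\Big(\frac{\xi}{u'-u}\Big)^p,\qquad\xi=\frac{C\delta}{\sqrt k}.
\end{equation}
If $T\ge T'$, then one of two events occurs.

The first is that the vertex at $u'$ is not high and $b\ge b'$. If $u'>1-\rho$, this has probability at most $e^{-cm}\le(\delta/\sqrt k)^p$. Otherwise apply Lemma \ref{lem:thr} with $v=(u+u')/2$, and note that $N_u(F)<k\le N_{u'}(F)$ implies $b<b'$.

The second is that both vertices are high and $a\ge a'$. This requires $u>1/2>\rho$. Accuracy is preserved by reflecting the positions and reversing the order. So Lemma \ref{lem:thr} for $\bar w$ gives an initial segment $F$ with $N_u(F)\ge k>N_{u'}(F)$, up to the stated probability, and then $a<a'$. This proves \eqref{eq:inv}.

Finally, fix $U=u$ and let $(U',T')$ be an independent new vertex with uniform position. On the event $X\ge u+s$ we have $\P[T'\le T,\ U'>u+s/2\mid T]\ge s/2$. Hence
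\[
\P[X\ge u+s\mid U=u]\le\frac2s\int_{s/2}^\infty(\xi/t)^p\,dt=\frac{(2\xi/s)^p}{p-1}.
\]
The lower tail is bounded in the same way. Since $2\xi=Ck^{-1/4}\eta$, we can fix $k$ so that $2\xi\le\eta/10$.
\end{proof}

\subsection{Multistep Analysis}

From now on $k$ is fixed, and constants may depend on it.

\begin{theorem}\label{thm:ord}
With probability $1-O(n^{-2})$, the output of Algorithm \ref{alg:ord} is accurate, possibly after replacing $(w,U)$ by $(\bar w,1-U)$. Condition on the data within $V'$ for such an outcome, and make this replacement if needed. Then the pairs $(U_i,X_i)$, $i\notin V'$, are i.i.d., each coordinate is uniform, and
\begin{equation}\label{eq:tail}
\P\big[\,|X_i-u|\ge s\mid U_i=u\,\big]\le(Cd_n/s)^p\qquad\text{for all }u\text{ and }s>0 .
\end{equation}
\end{theorem}

\begin{proof}
For $n^\gamma\le m\le n$ we have $m\eta(m)\ge m^{\alpha/2}\ge n^{\alpha\gamma/2}$. By Chernoff's inequality, each $S_t$ thus satisfies part (1) of Definition \ref{def:acc} with probability $1-O(n^{-3})$.

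Lemma \ref{lem:coarse} gives estimates $\hat U_j$, $j\in S_0$, with error at most $Cn^{-\alpha^2/30}\le\eta(m_0)/2$, after a possible reflection. The reflection is determined by the data within $V_0$, and it changes neither $\theta$ nor the law of the other positions. Take $H_y=\{j\in S_0:\hat U_j>y\}$. The misplaced vertices lie within $\eta/2$ of $y$, and there are at most $2m_0\eta$ of them. So $S_0$ is accurate.

Suppose $S_{t-1}$ is accurate, and condition on all data used so far. Write $m=m_t$ and $\eta=\eta(m_t)\ge\eta(m_{t-1})/2$. The pairs $(U_j,X_j)$, $j\in S_t$, are i.i.d., and Lemma \ref{lem:step} bounds their tails by $(\eta/(5s))^p$. For $y$ in the grid $n^{-3}\mathbb Z\cap[0,1]$, take $H_y=\{j\in S_t:X_j>y\}$, and let $Y_j=|U_j-y|\,\one\{j\text{ is misplaced at }y\}$. A misplaced vertex has $|X_j-U_j|\ge|U_j-y|$, so
\[
\E Y_j\le2\int_0^\infty s\min\{1,(\eta/(5s))^p\}\,ds\le\eta^2/10 .
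\]
Let $B=\eta n^{\alpha\gamma/4}$. Except with probability $n\cdot n^{-p\alpha\gamma/4}=n^{-3}$, all $|X_j-U_j|$ are at most $B$, and hence so are all $Y_j$ for all $y$. By Chernoff's inequality,
\[
\P\Big[\sum_j\min\{Y_j,B\}>m\eta^2/2\Big]\le\exp(-cm\eta^2/B)\le\exp(-cn^{\alpha\gamma/4}).
\]
Take a union bound over the grid. For a fixed final segment, the sum in Definition \ref{def:acc}(2) is an $m$-Lipschitz function of $y$. Since $n^{-3}\le\eta^2/2$, the segment of the nearest grid point works for every $y$. So $S_t$ is accurate with conditional probability $1-O(n^{-3})$.

There are $O(\log n)$ rounds, which gives the first claim. The second is Lemma \ref{lem:step} with $m>n/20$.
\end{proof}

\section{Application to Graphon Estimation}\label{sec:est}

\subsection{Overview and Main Construction}

We sort the vertices and regress the adjacency matrix on their ranks. The blocks must shrink near $\Sigma$, and on $\W_2$ we need affine fits. Normalized ranks differ from positions by about $n^{-1/2}$, which is much more than $d_n$. However, within a block of side $h$ this discrepancy is constant up to about $\sqrt{h/n}$, and a local fit absorbs the constant.

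A \emph{dyadic partition} of $[N]^2$ is obtained by repeatedly choosing a rectangle and halving one of its sides, with the left half rounded up. For such a partition $\cP$, let $\mathcal S_\cP$ be the space of arrays $(f_{ab})_{1\le a<b\le N}$ that are affine in $(a,b)$ on each rectangle. Its dimension is at most $3|\cP|$. Norms of arrays are Euclidean, taken over $a<b$.

\begin{algorithm}[h]
\caption{Graphon Estimator}\label{alg:est}
\begin{algorithmic}[1]
\Statex \textbf{input:} The graph $G$ and the constants $\alpha,\rho,M$.
\State Split $[n]$ into three fixed sets of nearly equal size.
\For{each of the three sets $V'$}
\State Run Algorithm \ref{alg:ord} on $V'$ to obtain $S$.
\State Label the vertices outside $V'$ as $1,\dots,N$ by increasing score against $S$.
\State In these labels, let $(\hat\cP,\hat f)$ minimize $\|A-f\|^2+80|\cP|$ over dyadic $\cP$ and $f\in\mathcal S_\cP$.
\EndFor
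\State Let $\tilde\theta_{ij}$ be the fitted value for $\{i,j\}$ from the first run with $i,j\notin V'$.
\end{algorithmic}
\end{algorithm}

There are $O(n^2)$ dyadic rectangles, of total size $O(n^2\log^2n)$. The objective in Step 5 is additive over rectangles, so it is minimized by dynamic programming, as in \cite{Don97,CG21}. The running time is dominated by the $O(n^3)$ operations of Appendix \ref{app:coarse}.

\subsection{Analysis of Algorithm \ref{alg:est}}

Fix one of the three runs. The ordering uses no edge between two vertices outside $V'$. So, given all positions and the ordering, the entries $A_{ab}$ in Step 5 are independent Bernoulli variables with means $\theta_{ab}$. The following standard inequality holds conditionally on this information.

\begin{lemma}\label{lem:oracle}
For every dyadic $\cP_0$ and $f\in\mathcal S_{\cP_0}$,
\[
\E\|\hat f-\theta\|^2\le3\|f-\theta\|^2+160|\cP_0|+16 .
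\]
\end{lemma}

\begin{proof}
Let $Z=A-\theta$, and let $\Pi_\cP$ be the projection onto $\mathcal S_\cP+\mathbb Rf$, a space of dimension at most $4|\cP|$. By minimality,
\[
\|\hat f-\theta\|^2+80|\hat\cP|\le\|f-\theta\|^2+80|\cP_0|+2\langle Z,\hat f-f\rangle .
\]
The last term is at most $4\|\Pi_{\hat\cP}Z\|^2+\frac12\|\hat f-\theta\|^2+\frac12\|f-\theta\|^2$. It therefore suffices to show that $\Xi=\max_\cP(4\|\Pi_\cP Z\|^2-80|\cP|)$ has $\E\,\Xi\le8$.

Hoeffding's inequality on a $1/2$-net of the unit sphere gives $\P[\|\Pi_\cP Z\|^2>x]\le5^{4|\cP|}e^{-x/2}$. A partition with $K$ rectangles is encoded by a binary tree with $K$ leaves and a direction at each internal node, so there are at most $8^K$ of them. Hence $\P[\Xi>x]\le\sum_{K\ge1}5000^Ke^{-10K-x/8}\le e^{-x/8}$ for $x\ge0$.
\end{proof}

Let $w\in\W_q$ with $q\in\{1,2\}$, and set $\varphi_1=1/n$ and $\varphi_2=\psi_n$. Condition on a successful outcome in Theorem \ref{thm:ord}. Let $x_1<\dots<x_N$ be the sorted values $X_i$, which are uniform order statistics, and put $\theta'_{ab}=w(x_a,x_b)$. We first bound the cost of the ordering errors, and then approximate $\theta'$.

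\begin{lemma}\label{lem:cost}
We have $\E\|\theta-\theta'\|^2\le Cn^2\varphi_q$.
\end{lemma}

\begin{proof}
Insert $w(X_i,U_j)$ between $w(U_i,U_j)$ and $w(X_i,X_j)$. Since $U_j$ and $X_i$ are uniform and different vertices are independent,
\[
\E\big(w(U_i,U_j)-w(X_i,X_j)\big)^2\le4\,\E\|w_{U_i}-w_{X_i}\|_2^2 .
\]
Let $\Omega(s)=\int_0^1\sup_{|x-u|\le s}\|w_x-w_u\|_2^2\,du$. Because \eqref{eq:tail} is uniform in $u$,
\[
\E\|w_{U_i}-w_{X_i}\|_2^2\le C\sum_{j\ge0}2^{-jp}\,\Omega(2^jd_n).
\]
On $\W_1$, bound one factor of $|w(x,t)-w(u,t)|^2$ by $Ms^\alpha$, and apply \eqref{eq:bv} to the other. This gives $\Omega(s)\le4Ms^{1+\alpha}$, so the sum is at most $Cd_n^{1+\alpha}=C/n$.

On $\W_2$, let $z=\dist((u,t),\Sigma)$ and $|x-u|\le s$. Use the gradient bound if $z\ge2s$ and Assumption \ref{as:holder} otherwise, to get $|w(x,t)-w(u,t)|\le C\min\{s^\alpha,sz^{\alpha-1}\}$. By Lemma \ref{lem:basic}(3), $\Omega(s)\le C\omega(s)$. As $\omega(2s)\le4\omega(s)$ and $p>2$, the sum is at most $C\omega(d_n)\le C\psi_n$.
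\end{proof}

\begin{lemma}\label{lem:approx}
With probability $1-O(n^{-2})$, there are a dyadic partition $\cP$ and $f\in\mathcal S_\cP$ with $\|f-\theta'\|^2+|\cP|\le Cn^2\varphi_q$.
\end{lemma}

\begin{proof}
The difference $x_b-x_a$ has the law of $x_{b-a}$. By Chernoff's inequality, with the stated probability,
\begin{equation}\label{eq:space}
\Big|x_b-x_a-\frac{b-a}N\Big|\le\frac Cn\Big(\sqrt{(b-a)\log n}+\log n\Big)\qquad\text{for all }a<b .
\end{equation}
We work on this event. A \emph{square of scale $h=2^{-j}$} is a product $Q=I\times I'$ of two intervals, each obtained from $[N]$ by $j$ halvings. Let $\bar Q=[x_{\min I},x_{\max I}]\times[x_{\min I'},x_{\max I'}]$. For $h\ge d_n/2$, both sides of $\bar Q$ have length in $[h/2,2h]$. Disjoint squares give disjoint rectangles $\bar Q$.

\emph{The partition.} Define
\[
\zeta(h)=(nh^{q+1})^{1/(q-\alpha)}=h\,(h/d_n)^{(1+\alpha)/(q-\alpha)} .
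\]
Starting from $[N]^2$, split a square into four whenever $h>d_n$ and $\dist(\bar Q,\Sigma)<\zeta(h)$. Call the final squares \emph{leaves}. Their scales exceed $d_n/2$. Since $\zeta(h)\ge h$ for $h\ge d_n$, a split square has $\bar Q$ within distance $4\zeta(h)$ of $\Sigma$. Comparing areas by Lemma \ref{lem:basic}(3), the number of leaves of scale $h$ is at most $C\min\{1,\zeta(h)\}/h^2$.

Let $h_1=n^{-1/(q+1)}$, so that $\zeta(h_1)=1$. Scales above $h_1$ contribute $O(h_1^{-2})$ leaves. For the other scales,
\begin{equation}\label{eq:geom}
\zeta(h)/h^2=d_n^{-1}(h/d_n)^{(1+2\alpha-q)/(q-\alpha)} .
\end{equation}
Summing this geometric progression, the number of leaves is at most
\[
\begin{cases}
Cn^{2/(q+1)},&q<1+2\alpha,\\
Cn^{2/3}\log n,&q=2,\ \alpha=1/2,\\
Cd_n^{-1},&q=2,\ \alpha<1/2 .
\end{cases}
\]
In every case this is at most $Cn^2\varphi_q$.

On a leaf with $h\le d_n$, a constant approximates $\theta'$ with total squared error at most $Cn^2h^{2+2\alpha}\le C$, by Assumption \ref{as:holder}. Every other leaf has $\dist(\bar Q,\Sigma)\ge\zeta(h)$. In particular $\zeta(h)\le2$, so $h\le Ch_1$. We need only consider such leaves above the diagonal.

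\emph{Approximation for $q=2$.} Take the first-order Taylor polynomial of $w$ at a corner $(x_{a_0},x_{b_0})$ of $\bar Q$. Replace $x_a-x_{a_0}$ by $(a-a_0)/N$, and likewise for $b$. The result is affine in $(a,b)$. By Assumption \ref{as:smooth} and \eqref{eq:space}, its pointwise error is at most
\[
Ch^2\zeta^{\alpha-2}+C\zeta^{\alpha-1}\sqrt{h\log n/n},\qquad\zeta=\zeta(h).
\]
There are at most $Cn^2h^2$ entries, and $nh^3=\zeta^{2-\alpha}$. So the total squared error on the leaf is at most $C(1+\zeta^\alpha\log n)$. It remains to bound
\[
\log n\sum_{h}\zeta(h)^{1+\alpha}h^{-2},
\]
where the sum is over dyadic $h\in(d_n,Ch_1]$.

If $\alpha\ge1/2$, then $\zeta(h)/h^2\le Cn^{2/3}$ by \eqref{eq:geom}, and $\sum_h\zeta(h)^\alpha\le C$. The total is at most $Cn^{2/3}\log n\le Cn^2\psi_n$. If $\alpha<1/2$, note that the summand is a power of $h$, so it is largest at an endpoint. The total is at most $C(d_n^{\alpha-1}+n^{2/3})\log^2n\le Cd_n^{-1}=Cn^2\psi_n$.

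\emph{Approximation for $q=1$.} Near two corners of $[0,1]^2$, Assumption \ref{as:decay} bounds increments in only one variable. We use monotonicity in the other. Since $\bar Q$ is above the diagonal, either its first side lies in $[0,1-\rho]$ or its second side lies in $[\rho,1]$. We treat the first case; the second follows by reflection and exchange of the variables.

Let $(x',y),(x,y)\in\bar Q$ with $x'<x$. Either $w$ vanishes at both points, or $r(x)-y\ge\zeta(h)$. By \eqref{eq:inc} and \eqref{eq:A2},
\[
|w(x,y)-w(x',y)|\le Ch\zeta(h)^{\alpha-1}=C/(nh).
\]
So fixing the first argument of $w$ at any point $x^*$ of the first side costs at most $C$ in total squared error. Let $[y_-,y_+]$ be the second side. Choose $x^*$ to minimize $w(x^*,y_-)-w(x^*,y_+)$, and call the minimum $\nu_Q$. The rectangles are disjoint and each $w(x,\cdot)$ is nonincreasing on $[x,1]$. Integrating over $x$ therefore gives $\sum_Qh_Q\nu_Q/2\le1$, where $h_Q$ is the scale of $Q$.

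Let $t\ge1$ be the least power of two with $t\ge nh\nu_Q$. Halve the second side of $Q$ for $\log_2t$ rounds, stopping at singletons. This gives at most $1+2nh\nu_Q$ strips. Approximate the monotone function $w(x^*,\cdot)$ by a constant on each strip. Strips of width one are fitted exactly. The others have width at most $Cnh/t$, and their oscillations sum to at most $\nu_Q$. The squared error is thus at most $Cn^2h^2\nu_Q^2/t\le Cnh\nu_Q$. Summing over leaves, both the number of rectangles and the squared error are at most $Cn$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:A} and \ref{thm:B}]
When the events of Theorem \ref{thm:ord} and Lemma \ref{lem:approx} hold, apply Lemma \ref{lem:oracle} to the array $f$ of Lemma \ref{lem:approx}, and use $\|f-\theta\|^2\le2\|f-\theta'\|^2+2\|\theta'-\theta\|^2$. Otherwise, which has probability $O(n^{-2})$, apply it with $f=0$. By Lemma \ref{lem:cost}, each run has $\E\|\hat f-\theta\|^2\le Cn^2\varphi_q$. Every pair of vertices avoids at least one of the three sets $V'$. So the total squared error of $\tilde\theta$ is at most the sum over the three runs, and $\mathcal R_n(\tilde\theta,w)\le C\varphi_q$.
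\end{proof}

\appendix
\section{A Coarse Ordering}\label{app:coarse}

Any polynomial precision is enough to start Algorithm \ref{alg:ord}, so we do not optimize the exponent.

\begin{lemma}\label{lem:coarse}
Let $w\in\W_1$ and $|V_0|=\lfloor n/10\rfloor$. From the graph on $V_0$ one can compute, in $O(n^3)$ operations, numbers $\hat U_i$ such that with probability $1-O(n^{-3})$,
\[
\min\Big\{\max_{i\in V_0}|\hat U_i-U_i|,\ \max_{i\in V_0}|\hat U_i-(1-U_i)|\Big\}\le Cn^{-\alpha^2/30}.
\]
\end{lemma}

\begin{proof}
Define $\varrho(u,u')=\sup_y|\langle w_u-w_{u'},w_y\rangle|$. We first check that
\begin{equation}\label{eq:rho}
c|u-u'|^3\le\varrho(u,u')\le M|u-u'|^\alpha .
\end{equation}
The upper bound follows from Assumption \ref{as:holder}. Taking $y=u$ and $y=u'$ shows that $2\varrho(u,u')\ge\|w_u-w_{u'}\|_2^2$. Let $u<u'$. If $u'\le1-\rho$, then $w_u$ vanishes on $[r(u')-(u'-u)/L,r(u')]$. By \eqref{eq:A1}, the squared norm is then at least $c(u'-u)^{1+2\alpha}\ge c(u'-u)^3$. The case $u\ge\rho$ follows by reflection. If $u<\rho$ and $u'>1-\rho$, then $w_u=0$ and $w_{u'}\ge c$ on $I_0$, by Lemma \ref{lem:basic}(2). This proves \eqref{eq:rho}.

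For $i\ne l$ in $V_0$, let $\hat g_{il}$ be the number of their common neighbors in $V_0$, divided by $|V_0|$. Put $\hat\varrho_{ij}=\max_{l\ne i,j}|\hat g_{il}-\hat g_{jl}|$. By Hoeffding's inequality and a union bound, two things hold with probability $1-O(n^{-3})$. Every $\hat g_{il}$ is within $n^{-2/5}$ of $\langle w_{U_i},w_{U_l}\rangle$, and the empirical distribution function of the positions in $V_0$ is within $n^{-2/5}$ of the uniform one. By Assumption \ref{as:holder}, we then have $|\hat\varrho_{ij}-\varrho(U_i,U_j)|\le Cn^{-2\alpha/5}$ for all $i,j$.

Let $G_0$ be the graph on $V_0$ that joins $i$ and $j$ when $\hat\varrho_{ij}\le n^{-\alpha/3}$. By \eqref{eq:rho}, it joins vertices that are consecutive in the true order, and each of its edges has latent length at most $\epsilon_1=Cn^{-\alpha/9}$. Let $B_i=\{j:\hat\varrho_{ij}\le n^{-\alpha^2/10}\}$. This set contains every vertex within $\epsilon_1$ of $U_i$, and only vertices within $\epsilon_2=Cn^{-\alpha^2/30}$ of $U_i$.

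No component of $G_0-B_i$ meets both sides of $U_i$. The vertices to the left of $U_i-\epsilon_2$ lie in a single component, as do those to the right of $U_i+\epsilon_2$. So if $s_i|V_0|$ is the size of the largest component, then
\[
\big|s_i-\max\{U_i,1-U_i\}\big|\le2\epsilon_2 .
\]
Let $o$ minimize $s_i$, so that $|U_o-1/2|\le5\epsilon_2$. Let $\mathcal C$ be a largest component of $G_0-B_o$. After a reflection if needed, $\mathcal C$ lies to the left of $U_o$ and contains all vertices to the left of $U_o-\epsilon_2$.

Set $\hat U_i=1-s_i$ for $i\in\mathcal C$, and $\hat U_i=s_i$ otherwise. The error is at most $2\epsilon_2$ if $|U_i-1/2|>6\epsilon_2$, and at most $14\epsilon_2$ otherwise. Computing $\hat g$, $\hat\varrho$ and all the components takes $O(n^3)$ operations.
\end{proof}

\end{document}
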